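# A short convergence proof for a finite volume scheme for the tridomain model on regular meshes

Claude

*Autonomous unpublished manuscript*

*Keywords:* Finite volume approximation; Convergence; Cardiac electrophysiology; Tridomain model

**Abstract.** We give a short, self-contained proof of the theorem of Ainseba, Bendahmane and Ruiz-Baier that their implicit finite volume scheme for the planar tridomain model converges, along a subsequence, to a weak solution. The data are square integrable and compatible, the conductivities are bounded and uniformly elliptic, and the cubic FitzHugh–Nagumo current has its usual dissipative sign. One identity, obtained by summing the scheme in time, yields both the limit equations and the strong convergence of the transmembrane potential. No space–time compactness theorem is invoked. The original paper leaves mesh regularity undefined. We cover all shape-regular triangulations, and shape-regular polygonal meshes with a stable discrete gradient. An example shows that shape regularity alone is insufficient for general polygons.

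## 1. Introduction

### 1.1. Scope

The tridomain model describes the electrical activity of a thin layer of heart muscle in a conducting bath. It couples the degenerate parabolic bidomain system to an elliptic equation for the bath and an ordinary differential equation for a recovery variable. In their study of optimal control for this model, Ainseba, Bendahmane and Ruiz-Baier [1] introduced a finite volume (FV) scheme. Their main result, [1, Theorem 4.1], is its convergence to a weak solution.

The argument sketched in [1] has two stages after the energy estimate. Strong compactness comes from the discrete Kruzhkov lemma of [4]. The limit is then identified by discretizing space–time test functions, summing by parts in time, and estimating four remainders.

Here both stages follow from one identity. We test the scheme with a function of space alone and sum up to time $t$. This expresses the solution at time $t$ through integrals of weakly convergent quantities. The transmembrane potential therefore converges weakly at fixed times, and the limit identity is the weak formulation, integrated once. Rellich's theorem at fixed times and dominated convergence then give strong convergence. We estimate no translates and no time derivatives, and we need no chain rule, no monotonicity argument and no prior knowledge of the continuous problem. Besides basic integration theory and weak compactness, the tools are Brouwer's theorem and the classical results of Poincaré and Rellich for $H^1(\Omega)$.

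Two assumptions that are implicit in [1] have to be spelled out. One is the sign of the cubic term, on which the $L^4$ estimate of [1] depends. The other is mesh regularity, which is assumed in [1, Proposition 4.1] but never defined. We use only three stationary properties of the meshes, all of which the proof in [1] also uses (Remark 3.2), and we prove them for an explicit class of meshes. With no mesh assumption the statement is false (Remark 3.3).

Several earlier works are close to ours. Bendahmane and Karlsen [7] and Andreianov et al. [3] proved convergence of FV schemes for the bidomain model. General tools for discrete compactness in time are due to Andreianov et al. [4], Gallouët and Latché [11], and Andreianov, Cancès and Moussa [5]. Droniou and Eymard [9] obtain weak convergence uniformly in time from a discontinuous Ascoli–Arzelà theorem. Our three mesh properties, and the comparison with a conforming interpolant, are familiar from the theory of gradient schemes; see Droniou, Eymard and Herbin [10].

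The principle that weak convergence at fixed times and a gradient bound imply strong convergence goes back to Hopf [12]; see also Landes and Mustonen [13]. Bartels and Růžička [6] use it for full discretizations with nested conforming spaces. They obtain convergence at fixed times from two time interpolants and a dual-norm estimate, both of which the summed identity makes unnecessary. Our proof of the principle borrows a truncation device from Brezis and Lieb [8]. The energy test functions and the fixed point approach to solvability are those of [1]. The contribution of this paper is the short route from these ingredients to the theorem.

The model is recalled next, and Section 2 defines its weak solutions. Section 3 contains the scheme, the theorem and its proof. Section 4 concludes.

### 1.2. The two-dimensional tridomain model

Let $\Omega\subset\mathbb R^2$ be a bounded, connected, polygonal Lipschitz domain, and let $\Omega_T=\Omega\times(0,T)$. The unknowns are the intracellular, extracellular and bath potentials $u_i,u_e,u_s$ and the recovery variable $w$. With $v_1=u_i-u_e$ and $v_2=u_e-u_s$, they satisfy

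$$
\begin{aligned}
\beta c_m\partial_t v_1-\nabla\cdot(\mathbf M_i\nabla u_i)+\beta I_{\rm ion}(v_1,w)&=I_i,\\
\beta c_m\partial_t v_1+\nabla\cdot(\mathbf M_e\nabla u_e)+\beta I_{\rm ion}(v_1,w)&=I_e+\gamma v_2,\\
-\nabla\cdot(\mathbf M_s\nabla u_s)&=I_s+\gamma v_2,\\
\partial_t w&=H(v_1,w).
\end{aligned}\tag{1.1}
$$

The constants $\beta,c_m,\gamma$ are positive, and $\gamma v_2$ is the term $g(v_2)$ of [1]. The kinetics are

$$
H(v,w)=av-bw,\qquad I_{\rm ion}(v,w)=-\lambda\big(w-v(1-v)(v-\theta)\big),
$$

where $a,b,\theta\in\mathbb R$ and $\lambda<0$ (the value quoted in [1] is $-100$). Throughout, $j$ ranges over $\{i,e,s\}$. The boundary, initial and normalization conditions are

$$
\mathbf M_j\nabla u_j\cdot\mathbf n=0\ \text{ on }\partial\Omega,\qquad v_1(0)=v_{1,0},\quad w(0)=w_0,\qquad \int_\Omega u_e\,dx=0.\tag{1.2}
$$

The stimuli satisfy the compatibility condition

$$
\int_\Omega (I_i-I_e+I_s)\,dx=0\quad\text{for a.e. }t,\tag{1.3}
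$$

which is implied by [1, (1.5)].

## 2. Preliminaries and weak solutions

We write $(p,q)=\int_\Omega p\cdot q\,dx$, and $\|\cdot\|$ for the norm of $L^2(\Omega)$. Smooth functions are restrictions of $C^\infty$ functions on the whole space. As in [1], we assume $\mathbf M_j\in L^\infty(\Omega)^{2\times2}$ and $\mathbf M_j\zeta\cdot\zeta\ge C_M|\zeta|^2$ a.e. for all $\zeta\in\mathbb R^2$, with $C_M>0$.

Young's inequality gives, with $\kappa=\beta|\lambda|/2$,

$$
\beta I_{\rm ion}(v,w)v-H(v,w)w\ge\kappa v^4-C(v^2+w^2),\qquad |I_{\rm ion}(v,w)|\le C(1+|v|^3+|w|).\tag{2.1}
$$

Each equation in (1.1) has the form $\partial_ty-\nabla\cdot F+f=0$, $y(0)=y_0$, as the following table shows. This lets us treat the four equations together.

$$
\begin{array}{c|c|c|c}
y&y_0&F&f\\ \hline
\beta c_mv_1&\beta c_mv_{1,0}&\mathbf M_i\nabla u_i&\beta I_{\rm ion}-I_i\\
\beta c_mv_1&\beta c_mv_{1,0}&-\mathbf M_e\nabla u_e&\beta I_{\rm ion}-I_e-\gamma v_2\\
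0&0&\mathbf M_s\nabla u_s&-I_s-\gamma v_2\\
w&w_0&0&-H(v_1,w)
\end{array}\tag{2.2}
$$

**Definition 2.1.** A *weak solution* of (1.1)–(1.2) is a sextuple $(v_1,v_2,u_i,u_e,u_s,w)$ with $u_j\in L^2(0,T;H^1(\Omega))$, $w\in C([0,T];L^2(\Omega))$, $v_1=u_i-u_e\in L^4(\Omega_T)$, $v_2=u_e-u_s$ and $\int_\Omega u_e\,dx=0$ for a.e. $t$, such that each row of (2.2) satisfies

$$
\int_0^T\big[-(y,\partial_t\varphi)+(F,\nabla\varphi)+(f,\varphi)\big]\,dt=(y_0,\varphi(0))\qquad\text{for all }\varphi\in\mathcal D([0,T)\times\overline\Omega).\tag{2.3}
$$

Such a sextuple is also a weak solution in the sense of [1, Definition 2.1], which does not ask for $v_1\in L^4$.

## 3. Finite volume approximation

We use the meshes of [1]. The domain is partitioned into convex polygons $D$, called *diamonds*, which meet edge to edge. Each has a center $x_D$, which is an interior point or the midpoint of an edge. Joining $x_D$ to the midpoints of the edges cuts $D$ into one piece per vertex. The pieces at a vertex $x_K\in\overline\Omega$ form the *control volume* $K$.

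Let $\Delta t$ be the time step, and let $h$ be the maximum of $\Delta t$ and the diameters of all diamonds and control volumes. We consider a sequence of discretizations with $h\to0$. Constants denoted by $C$ do not depend on $h$.

Let $X_h\subset L^2(\Omega)$ consist of the functions $q$ that take a constant value $q_K$ on each $K$. For $q\in X_h$ and a vector field $F$ that is constant on each diamond, set

$$
\operatorname{div}_hF|_K=\frac1{|K|}\int_{\partial K\setminus\partial\Omega}F\cdot\mathbf n_K,\qquad
\nabla_hq|_D=\frac1{|D|}\sum_{\sigma=[x_K,x_L]}|\sigma|\,\frac{q_K+q_L}2\,\mathbf n_{D,\sigma}.\tag{3.1}
$$

The sum runs over the edges of $D$, and all normals point outward.

A constant field has zero total flux out of $K\cap D$. Hence the contribution of $D$ to $|K|\operatorname{div}_hF|_K$ is $-\frac12\sum_{\sigma\ni x_K}|\sigma|\,F|_D\cdot\mathbf n_{D,\sigma}$. Multiplying by $-q_K$ and summing gives

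$$
-(\operatorname{div}_hF,q)=(F,\nabla_hq).\tag{3.2}
$$

This is the duality of [1, Remark 4.2]. It determines $\nabla_h$, so (3.1) is the gradient used there; see also [2].

An *interpolant* of $q\in X_h$ is a function $\hat q\in H^1(\Omega)$ whose trace on each edge $[x_K,x_L]$ is affine with end values $q_K,q_L$. By Green's formula,

$$
\nabla_hq=P_h\nabla\hat q,\tag{3.3}
$$

where $P_h$ denotes averaging over each diamond.

**Definition 3.1.** The meshes are *regular* if there is a constant $R$, independent of $h$, such that:

- **(R1)** $\operatorname{diam}(D)^2\le R|D|$ for every diamond $D$;
- **(R2)** every $q\in X_h$ has an interpolant with $\|\nabla\hat q\|+h^{-1}\|q-\hat q\|\le R\|\nabla_hq\|$.

**Remark 3.1.** Condition (R1) is the usual shape regularity. On triangulations, the stability condition (R2) holds automatically with $R=2$. Indeed, the piecewise affine interpolant satisfies $\nabla\hat q=\nabla_hq$ by (3.3), and on $K\cap D$ we have $|q-\hat q|=|\hat q(x_K)-\hat q|\le h|\nabla\hat q|$.

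**Lemma 3.1.** *Regular meshes have the following properties.*

**(a)** *If $q\in X_h$ and $\int_\Omega q=0$, then $\|q\|\le C\|\nabla_hq\|$.*

**(b)** *For smooth $\psi$, let $\psi_h\in X_h$ have the values $\psi(x_K)$. Then $\psi_h\to\psi$ in $L^\infty(\Omega)$ and $\nabla_h\psi_h\to\nabla\psi$ in $L^2(\Omega)^2$.*

**(c)** *Suppose that, along a subsequence, $q_h\in X_h$, $q_h\rightharpoonup q$ in $L^2(\Omega)$, and $\|\nabla_hq_h\|$ is bounded. Then $q\in H^1(\Omega)$, and along the same subsequence $\nabla_hq_h\rightharpoonup\nabla q$ in $L^2(\Omega)^2$ and $q_h\to q$ in $L^1(\Omega)$.*

**Proof.** (a) Let $m$ be the mean of $\hat q$. Since $q$ is orthogonal to constants, Poincaré's inequality and (R2) give

$$
\|q\|\le\|q-m\|\le\|q-\hat q\|+C\|\nabla\hat q\|\le C\|\nabla_hq\|.
$$

(b) The first claim is clear. Formula (3.1) is exact on the nodal values of affine functions. Subtracting from $\psi$ its first-order Taylor polynomial at $x\in D$, we obtain

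$$
|\nabla_h\psi_h-\nabla\psi|(x)\le C\operatorname{diam}(D)^2\,|\partial D|/|D|\le Ch,
$$

by (R1) and the bound $|\partial D|\le\pi\operatorname{diam}(D)$ for convex $D$.

(c) By (R2), $\|q_h-\hat q_h\|\to0$ and $\hat q_h$ is bounded in $H^1(\Omega)$. Thus $\hat q_h\rightharpoonup q$ in $H^1(\Omega)$, and Rellich's theorem gives $q_h\to q$, even in $L^2(\Omega)$. For $G\in L^2(\Omega)^2$ we have $P_hG\to G$ in $L^2$, so (3.3) gives $(\nabla_hq_h,G)=(\nabla\hat q_h,P_hG)\to(\nabla q,G)$. $\square$

We now state the scheme. Put $N=\lceil T/\Delta t\rceil$ and $\mathbf M_j^h=P_h\mathbf M_j$, and extend $I_j$ by zero for $t>T$. Let $I_j^n\in X_h$ be given by the means of $I_j$ over $K\times((n-1)\Delta t,n\Delta t)$, and $v_1^0,w^0\in X_h$ by the means of $v_{1,0},w_0$ over $K$. For $n=1,\dots,N$, we seek $u_i^n,u_e^n,u_s^n,w^n\in X_h$ with $\int_\Omega u_e^n=0$ and

$$
\begin{aligned}
\beta c_m\frac{v_1^n-v_1^{n-1}}{\Delta t}-\operatorname{div}_h(\mathbf M_i^h\nabla_hu_i^n)+\beta I_{\rm ion}(v_1^n,w^n)&=I_i^n,\\
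\beta c_m\frac{v_1^n-v_1^{n-1}}{\Delta t}+\operatorname{div}_h(\mathbf M_e^h\nabla_hu_e^n)+\beta I_{\rm ion}(v_1^n,w^n)&=I_e^n+\gamma v_2^n,\\
-\operatorname{div}_h(\mathbf M_s^h\nabla_hu_s^n)&=I_s^n+\gamma v_2^n,\\
\frac{w^n-w^{n-1}}{\Delta t}&=H(v_1^n,w^n),
\end{aligned}\tag{3.4}
$$

where $v_1^n=u_i^n-u_e^n$ and $v_2^n=u_e^n-u_s^n$. This is [1, (4.1)–(4.2)], with the misprinted index $i$ in the bath equation corrected to $s$. We denote by $u_{j,h},v_{1,h},v_{2,h},w_h$ the functions that take the $n$-th values for $(n-1)\Delta t<t\le n\Delta t$.

**Theorem 3.1.** *Under the assumptions of Sections 1.2 and 2, let $v_{1,0},w_0\in L^2(\Omega)$, and let $I_j\in L^2(\Omega_T)$ satisfy (1.3). Suppose that the meshes are regular or, more generally, have properties (a)–(c). Then (3.4) has a solution whenever $\Delta t$ is below a threshold independent of $h$. Every sequence of solutions with $h\to0$ has a subsequence along which*

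$$
\begin{aligned}
&v_{1,h}\to v_1&&\text{strongly in }L^2(\Omega_T)\text{ and a.e. in }\Omega_T,\\
&v_{2,h}\rightharpoonup v_2,\quad w_h\rightharpoonup w&&\text{weakly in }L^2(\Omega_T),\\
&\nabla_hu_{j,h}\rightharpoonup\nabla u_j&&\text{weakly in }L^2(\Omega_T)^2,\quad j=i,e,s,
\end{aligned}
$$

*where $(v_1,v_2,u_i,u_e,u_s,w)$ is a weak solution of (1.1)–(1.2).*

**Proof.** *Solvability of the scheme*: Let $V_h$ be the space of all $U=(u_i,u_e,u_s,w)\in X_h^4$ with $\int_\Omega u_e=0$. Set

$$
E(U)=\beta c_m\|v_1\|^2+\|w\|^2,\qquad Q(U)=C_M\sum_j\|\nabla_hu_j\|^2+\gamma\|v_2\|^2+\kappa\|v_1\|_{L^4(\Omega)}^4,
$$

and write $E^n,Q^n$ for their values at level $n$. Since $u_i=u_e+v_1$ and $u_s=u_e-v_2$, property (a) gives

$$
\|U\|^2\le C\big(E(U)+Q(U)\big)\qquad\text{on }V_h.\tag{3.5}
$$

Suppose $v_1^{n-1},w^{n-1}$ are known. Let $r_i,r_e,r_s,r_w\in X_h$ be the residuals (left side minus right side) of (3.4) at a candidate $U\in V_h$, and put $\mathcal A(U)=(r_i,-r_e,r_s,r_w)$. By (3.2), (2.1) and the inequality $2p(p-q)\ge p^2-q^2$,

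$$
(\mathcal A(U),U)\ge\frac{E(U)-E^{n-1}}{2\Delta t}+Q(U)-CE(U)-\sum_j\|I_j^n\|\,\|u_j\|.
$$

By (3.5), the last sum is at most $\frac12(E(U)+Q(U))+C\sum_j\|I_j^n\|^2$. Hence there is $C_0>0$, independent of $h$ and $n$, such that

$$
2\Delta t\,(\mathcal A(U),U)\ge(1-C_0\Delta t)E(U)+\Delta t\,Q(U)-E^{n-1}-C_0\Delta t\sum_j\|I_j^n\|^2.\tag{3.6}
$$

Assume $C_0\Delta t\le\frac12$. By (3.5), the right side is positive for large $\|U\|$. Brouwer's theorem implies that a continuous map $B$ of a Euclidean space into itself has a zero if $(B(U),U)\ge0$ on a sphere about the origin [14, Chapter 1, Lemma 4.3]. Applied to the orthogonal projection of $\mathcal A$ onto $V_h$, this gives $U\in V_h$ with $\mathcal A(U)\perp V_h$. Moreover,

$$
r_i-r_e+r_s=-\sum_j\operatorname{div}_h(\mathbf M_j^h\nabla_hu_j)-(I_i^n-I_e^n+I_s^n)\tag{3.7}
$$

has integral zero by (3.2) and (1.3). So $\mathcal A(U)$ is also orthogonal to $(1,1,1,0)$, which together with $V_h$ spans $X_h^4$. Thus $\mathcal A(U)=0$, and $U$ solves (3.4).

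*A priori estimates and weak limits*: At any solution the left side of (3.6) vanishes. Multiply (3.6) by $(1-C_0\Delta t)^{n-1}$ and sum over $n\le k$. The energy terms telescope, and $(1-C_0\Delta t)^N\ge e^{-2C_0T-1}$. Since averaging does not increase $L^2$ norms, for all $k\le N$ we get

$$
E^k+\sum_{n=1}^k\Delta t\,Q^n\le e^{2C_0T+1}\Big(\beta c_m\|v_{1,0}\|^2+\|w_0\|^2+C_0\sum_j\|I_j\|_{L^2(\Omega_T)}^2\Big).\tag{3.8}
$$

By (3.8), (3.5) and (2.1), we may pass to a subsequence along which

$$
u_{j,h}\rightharpoonup u_j,\quad\nabla_hu_{j,h}\rightharpoonup G_j,\quad w_h\rightharpoonup w\ \text{ in }L^2(\Omega_T),\qquad I_{\rm ion}(v_{1,h},w_h)\rightharpoonup\xi\ \text{ in }L^{4/3}(\Omega_T).
$$

Then $v_{1,h}\rightharpoonup v_1:=u_i-u_e$ in $L^4(\Omega_T)$, $v_{2,h}\rightharpoonup v_2:=u_e-u_s$ in $L^2(\Omega_T)$, and $\int_\Omega u_e=0$ for a.e. $t$. For $\eta\in\mathcal D(0,T)$, property (c) applied to $q_h=\int_0^T\eta\,u_{j,h}\,dt$ gives $\nabla\int_0^T\eta\,u_j\,dt=\int_0^T\eta\,G_j\,dt$. Hence $G_j=\nabla u_j$ and $u_j\in L^2(0,T;H^1(\Omega))$.

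*Convergence at fixed times*: Fix a row of (2.2). Define $y_h,F_h,f_h$ by inserting the discrete solution and $\nabla_h$, keeping the exact data $\mathbf M_j$ and $I_j$. Define $y,F,f$ by inserting the weak limits, with $\xi$ in place of $I_{\rm ion}$. Then $y_h\rightharpoonup y$ and $F_h\rightharpoonup F$ in $L^2(\Omega_T)$, $f_h\rightharpoonup f$ in $L^{4/3}(\Omega_T)$, and $\|y_h(t)\|\le C$ for all $t$.

Let $\psi=\psi(x)$ be smooth and $0<t<T$. Put $t_h=\lceil t/\Delta t\rceil\Delta t$, so that $t_h<T$ for small $h$. Test the corresponding line of (3.4) with $\Delta t\,\psi_h$, use (3.2), and sum up to time $t_h$:

$$
(y_h(t),\psi_h)=(y_0,\psi_h)-\int_0^{t_h}\big[(F_h,\nabla_h\psi_h)+(f_h,\psi_h)\big]\,d\tau.\tag{3.9}
$$

This identity is exact, because each averaged datum is integrated against a function that is constant on the sets of averaging.

By (b), $\mathbb 1_{(0,t_h)}\psi_h\to\mathbb 1_{(0,t)}\psi$ in $L^4(\Omega_T)$ and $\mathbb 1_{(0,t_h)}\nabla_h\psi_h\to\mathbb 1_{(0,t)}\nabla\psi$ in $L^2(\Omega_T)^2$. Also $(y_h(t),\psi_h-\psi)\to0$. Therefore, for every $t$ and with no further extraction,

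$$
\lim_{h\to0}(y_h(t),\psi)=(y_0,\psi)-\int_0^t\big[(F,\nabla\psi)+(f,\psi)\big]\,d\tau.
$$

The functions $t\mapsto(y_h(t),\psi)$ are uniformly bounded and converge weakly in $L^2(0,T)$ to $(y(\cdot),\psi)$. So their pointwise limit equals $(y(t),\psi)$ for a.e. $t$. Apply this to the countably many polynomials with rational coefficients, which approximate every smooth function in $C^1(\overline\Omega)$. For all $t$ outside one null set, and all smooth $\psi$, we obtain

$$
y_h(t)\rightharpoonup y(t)\ \text{ in }L^2(\Omega),\qquad (y(t),\psi)=(y_0,\psi)-\int_0^t\big[(F,\nabla\psi)+(f,\psi)\big]\,d\tau.\tag{3.10}
$$

Now take $\psi=\partial_t\varphi(t)$ and integrate over $t\in(0,T)$. Since $\int_\tau^T\partial_t\varphi\,dt=-\varphi(\tau)$, Fubini's theorem gives (2.3), with $\xi$ in place of $I_{\rm ion}$. For the last row, (3.10) reads $w(t)=w_0+\int_0^tH(v_1,w)\,d\tau$, so $w$ has a representative in $C([0,T];L^2(\Omega))$.

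*Strong convergence and the ionic current*: Fix $\varepsilon>0$ and set

$$
e_h(t)=\|v_{1,h}(t)-v_1(t)\|_{L^1(\Omega)},\qquad \rho_h(t)=\big(e_h(t)-\varepsilon\|\nabla_hv_{1,h}(t)\|^2\big)^+.
$$

By (3.10) and (3.8), for a.e. $t$ we have $v_{1,h}(t)\rightharpoonup v_1(t)$ in $L^2(\Omega)$ and $0\le\rho_h(t)\le e_h(t)\le C$. Fix such a $t$. If $\rho_h(t)>0$ for infinitely many $h$, then $\|\nabla_hv_{1,h}(t)\|^2\le C/\varepsilon$ for these $h$, and (c) gives $e_h(t)\to0$ along them. In every case, therefore, $\rho_h(t)\to0$. By dominated convergence and (3.8),

$$
\limsup_{h\to0}\int_0^Te_h\,dt\le\lim_{h\to0}\int_0^T\rho_h\,dt+\varepsilon\sup_h\|\nabla_hv_{1,h}\|_{L^2(\Omega_T)}^2\le C\varepsilon.
$$

Since $\varepsilon$ is arbitrary, $v_{1,h}\to v_1$ in $L^1(\Omega_T)$, and a.e. along a further subsequence. The $L^4$ bound and Hölder's inequality give convergence in $L^3(\Omega_T)$, and hence in $L^2(\Omega_T)$.

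Finally, $I_{\rm ion}$ is a cubic polynomial in $v$ plus a multiple of $w$. Thus $I_{\rm ion}(v_{1,h},w_h)\rightharpoonup I_{\rm ion}(v_1,w)$ in $L^1(\Omega_T)$. So $\xi=I_{\rm ion}(v_1,w)$, and the limit is a weak solution. $\square$

**Remark 3.2.** The proof in [1] takes properties (a)–(c) for granted. Property (a) underlies the $L^2$ bound on the potentials in [1, (4.5)], and (b) makes the consistency errors vanish. The weak part of (c) is what gives [1, (4.6)(ii)]. The strong part follows from [1, Proposition 4.1] applied to time-independent functions bounded in $L^2$. Theorem 3.1 therefore covers every notion of mesh regularity under which the tools of that proof are available.

**Remark 3.3.** For general polygons, (R1) alone does not even make the scheme solvable. Divide $\Omega=(0,1)^2$ into $m^2$ equal square diamonds with their usual centers, where $3\nmid m$. Let $\chi\in X_h$ have the value $(-1)^{k+l}$ at the vertex $(k/m,l/m)$. Then $\nabla_h\chi=0$ by (3.1). By (3.7) and (3.2), the first step of the scheme can be solved only if $(I_i^1-I_e^1+I_s^1,\chi)=0$.

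Take $I_i=I_e=0$ and $I_s=\mathbb 1_{(0,1/3)^2}-\frac19$, which satisfy [1, (1.5)]. We have $\chi(x)=\omega(x_1)\omega(x_2)$, where $\omega$ is a square wave with $|\int_0^z\omega|=\operatorname{dist}(z,m^{-1}\mathbb Z)$. Hence $(I_s,\chi)=(3m)^{-2}\ne0$, and there is no discrete solution for any $\Delta t$.

Rectangular control volumes are nevertheless covered by Theorem 3.1. Cutting each square along a diagonal and placing $x_D$ at its midpoint produces the same control volumes from a regular triangulation.

## 4. Conclusion

For the dissipative cubic current and meshes with properties (a)–(c), including all shape-regular triangulations, the convergence theorem of [1] rests on one inequality and one identity. Inequality (3.6) gives the discrete solutions and their bounds. Identity (3.9) gives the limit equations and reduces strong convergence to a question at fixed time. No relation between the time step and the mesh size is needed. Since no continuous solution was assumed, the argument also proves the existence part of [1, Theorem 2.1] under the assumptions of Sections 1.2 and 2.
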